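# The Complexity of Computing Optimal Assignments, Seen from the Other Side

Claude

*Autonomous unpublished manuscript*

**Résumé.** Nous étudions le calcul des premières affectations, dans l'ordre lexicographique, qui satisfont une formule existentielle positive sur une structure finie ordonnée. Nous restreignons la forme de la formule, et non les relations. Pour une formule et un nombre d'affectations fixés, ce problème équivaut, à des facteurs logarithmiques près, à une famille finie de problèmes de décision. Sous des hypothèses usuelles de complexité, nous en déduisons trois théorèmes de dichotomie.

*Mots-clés:* complexité du calcul, satisfaction de contraintes, optimisation lexicographique.

**Abstract.** We consider the problem of finding the $t$ lexicographically smallest satisfying assignments of a union of conjunctive queries over a finite ordered structure. The formula is restricted and the structure is arbitrary. We associate with the formula and $t$ a finite set of *lexicographic cores*. Up to logarithmic factors, the optimization problem is equivalent to the constraint satisfaction problems on the hypergraphs of these cores.

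For $t\le2$ and a recursively enumerable class of formulae of bounded arity, the problem is polynomial time solvable if and only if these hypergraphs have bounded treewidth, assuming $\mathrm{FPT}\ne\mathrm{W}[1]$. This statement is false for every $t\ge3$ unless $\mathrm P=\mathrm{NP}$. For arbitrary $t$ and arity, we characterize the recursively enumerable classes that are fixed-parameter tractable, assuming the Exponential Time Hypothesis. We also characterize the formulae that are solvable in quasi-linear time, assuming the hyperclique hypothesis.

## 1 Introduction

There are two classical ways to restrict a satisfiability problem. Schaefer [17] fixed the relations that may be used and allowed formulae of any shape. Grohe [13] fixed the shape of the formulae and allowed any relations. He proved that, unless $\mathrm{FPT}=\mathrm W[1]$, a recursively enumerable class of conjunctive formulae of bounded arity is tractable exactly if its cores have bounded treewidth. The algorithm for this case is due to Dalmau, Kolaitis and Vardi [11].

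Many other problems have since been examined from Grohe's side. There are classifications for counting [10], valued constraints [5], existential positive sentences [7], unbounded arity [15, 8], and succinct representations of all solutions [1]. Direct access to the solution with a given lexicographic rank is treated in [3]. Listing the solutions is less well understood [4, 12]. A known difficulty is that one relation symbol may occur several times in a formula [6].

For Schaefer's classes, Reith and Vollmer [16] determined the complexity of the lexicographically minimal satisfying assignment, the canonical problem of Krentel's class OptP [14]. Their underlying question was how optimization problems are related to decision problems. They found that the order can take the place of constants, so that optimization may be hard where decision is trivial.

In this paper we answer their question for restrictions on the shape of the formula. We allow repeated relation symbols, existential quantifiers and disjunctions, and we ask for the first $t$ assignments. In database terms, we consider unions of conjunctive queries with an ascending `ORDER BY` on all free variables, followed by `LIMIT t`. We define the *lexicographic cores* of such a problem and prove the following.

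1. For a fixed formula and fixed $t$, optimization is equivalent, up to logarithmic factors, to the decision problems on the hypergraphs of the lexicographic cores (Theorems 6 and 7). This needs no complexity assumption.
2. If these hypergraphs have bounded treewidth and $t\le 2$, a greedy algorithm solves the problem in polynomial time without computing any core (Theorem 9). For recursively enumerable classes of bounded arity there are no other tractable cases, unless $\mathrm{FPT}=\mathrm W[1]$ (Corollary 10). For $t\ge3$, a class of bounded width can be NP-hard (Proposition 11).
3. For arbitrary $t$ and arity, we obtain dichotomies for fixed-parameter tractability and for quasi-linear time. They use the same hypotheses as the corresponding results for decision problems (Corollaries 14 and 15).

The criterion in (2) differs both from Grohe's criterion for decision and from the criterion for counting. It also depends on the order of the variables. The reason is that one order on the domain is shared by all variables. It can force some variables to behave like distinct constants, while others always receive equal values. Theorem 12 describes this explicitly for conjunctive formulae.

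We use three known techniques: prefix search [9, 16], local consistency [11], and the construction of a target structure that projects onto a core [13]. Cores relative to distinguished variables also appear in work on enumeration [12]. We do not classify enumeration with polynomial delay. The last paragraph of the paper explains the obstacle.

## 2 Preliminaries

Structures are finite and relational, and relations are given as lists of tuples. We write $|B|$ for the number of elements of $B$ and $\|B\|$ for its size. A *substructure* is obtained by deleting elements or tuples. An *ordered* structure comes with a linear order on its elements. This order cannot be used in formulae, and homomorphisms need not respect it.

A *formula* $\Phi(x_1,\dots,x_n)$, where $n\ge1$, is a disjunction of existentially quantified conjunctions of atoms and equalities. Its length is $\|\Phi\|$. We represent each disjunct by a structure $A$ with elements $a_1,\dots,a_n$, not necessarily distinct. A word $s\in B^n$ is a *solution* in $B$ if, for some disjunct, some homomorphism $A\to B$ maps $a_1\cdots a_n$ to $s$.

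A word is *extendable in $B$* if it is a prefix of a solution. Homomorphisms map extendable words to extendable words. We write $s(j)$ for the $j$-th entry of $s$ and $s|_j$ for its prefix of length $j$. Words of equal length are compared lexicographically. A solution $s$ *precedes* a word $q$ of length $i$ if $s|_i<q$.

In our hypergraphs every singleton is an edge. An instance of $\mathrm{CSP}(G)$ consists of a finite set $D_v$ for each vertex $v$ of $G$ and a list $R_e\subseteq\prod_{v\in e}D_v$ for each edge $e$, with $R_{\{v\}}=D_v$. The question is whether some assignment satisfies all the $R_e$. For a class $\mathcal G$, the hypergraph is part of the input of $\mathrm{CSP}(\mathcal G)$ and is the parameter. An algorithm for a class need only be correct on inputs from that class.

The treewidth $\mathrm{tw}$ of a hypergraph or structure is that of its Gaifman graph. The empty graph has treewidth $0$. The *submodular width* of $G$ is
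$$\sup_b\ \min_T\ \max_{X\text{ a bag of }T} b(X).$$
Here $T$ ranges over the tree decompositions of $G$, and $b$ ranges over the monotone submodular functions with $b(\emptyset)=0$ and $b(e)\le1$ for all edges $e$.

We need the following results on decision problems.

**Proposition 1 ([11, 13, 15]).** *Let $\mathcal G$ be a recursively enumerable class of hypergraphs.*

1. *If $\mathcal G$ has bounded treewidth, then $\mathrm{CSP}(\mathcal G)$ is polynomial time solvable. If it has bounded edge size and unbounded treewidth, then $\mathrm{CSP}(\mathcal G)$ is not fixed-parameter tractable unless $\mathrm{FPT}=\mathrm W[1]$.*
2. *If $\mathcal G$ has bounded submodular width, then $\mathrm{CSP}(\mathcal G)$ is fixed-parameter tractable. Otherwise it is not, unless the Exponential Time Hypothesis fails.*

*Quasi-linear* time means time $N\log^{O(1)}N$ on a random access machine. We use the *hyperclique hypothesis* in the following form. For no $k\ge3$ can one decide, in time quasi-linear in the number of edges, whether a $(k-1)$-uniform hypergraph has $k$ vertices all of whose $(k-1)$-subsets are edges.

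**Proposition 2 ([18, 2]).** *If $G$ is $\alpha$-acyclic, then $\mathrm{CSP}(G)$ is solvable in quasi-linear time. Otherwise it is not, unless the hyperclique hypothesis fails.*

## 3 Minimization Problems and Their Cores

We study the following problem.

> PROBLEM: $\mathrm{LexMin}(\Phi,t)$
> INSTANCE: an ordered structure $B$
> OUTPUT: the $t$ smallest solutions of $\Phi$ in $B$, or all solutions if there are fewer

In $\mathrm{LexMin}_t(\mathcal C)$, a formula from the class $\mathcal C$ is also part of the input. In $\mathrm{LexMin}(\mathcal P)$, a pair $(\Phi,t)$ from the class $\mathcal P$ is part of the input, and the parameter is $\|\Phi\|+t$.

Fix $\Phi$ and $t$. Let $s_1<s_2<\cdots$ be the solutions in an ordered structure $B$. A *history* of $B$ is a sequence
$$h=(s_1,\dots,s_{r-1},\,pz),\qquad 1\le r\le t,$$
where $z$ is a single element, $pz$ is a prefix of $s_r$, and, if $r>1$, $pz$ is not a prefix of $s_{r-1}$. A history records the state of a prefix search that has just found $z$.

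The entries of $s_1,\dots,s_{r-1}$ and $p$ are the *old* elements. We denote their set by $U(h)$, or simply $U$. The element $z$ may itself be old. By $h[z']$ we denote $h$ with its last entry replaced by $z'$.

A structure *supports* such a sequence if all its words are extendable there. Thus $h$ is a history of an ordered structure exactly if the structure supports $h$ and $s_1<\dots<s_{r-1}$ are all the solutions that precede $pz$. In particular, a history of $B$ is also a history of every substructure that supports it.

A homomorphism $g\colon H\to K$ is *$U$-strict* if both structures contain $U$ and $g^{-1}(u)=\{u\}$ for all $u\in U$. It is *monotone* if $x\le y$ implies $g(x)\le g(y)$.

**Lemma 3.** *Let $h$ be a history of $K$ with last entry $z$, and let $g\colon H\to K$ be a monotone $U$-strict homomorphism. Suppose that $H$ supports $h[z']$ for some $z'\in g^{-1}(z)$, and take the least such $z'$. Then $h[z']$ is a history of $H$.*

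*Proof.* The solutions $s_1,\dots,s_{r-1}$ consist of old elements. Since $g$ is monotone, they have the same order in $H$ as in $K$, and they precede $pz'$.

Conversely, let $s$ be a solution in $H$ that precedes $pz'$, and let $j$ be the first position where they differ. If $j\le|p|$, then $s(j)<p(j)$. Since $p(j)$ is old, strictness gives $g(s(j))<p(j)$. If $j=|p|+1$, then $s(j)<z'$. By the choice of $z'$ we have $g(s(j))\ne z$, so $g(s(j))<z$.

In both cases the solution $g(s)$ precedes $pz$ in $K$. Hence $g(s)=s_l$ for some $l<r$, and strictness gives $s=s_l$. ∎

**Definition 4.** Let $h$ be a history of $K$ with last entry $z$.

1. The pair $(K,h)$ is *minimal* if no proper substructure of $K$ supports $h$.
2. A *cover* of a minimal pair is a $U$-strict homomorphism $g\colon K'\to K$, together with an element $z'\in g^{-1}(z)$, such that $K'$ supports $h[z']$ and no proper substructure of $K'$ does.
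3. A minimal pair is a *lexicographic core* of $(\Phi,t)$ if each of its covers is an isomorphism.

The hypergraph $G(K,h)$ has vertex set $K\setminus U$. Its edges are the singletons and, for each tuple of $K$ not contained in $U$, the set of entries of that tuple outside $U$. Let $\mathcal G(\Phi,t)$ be the set of hypergraphs of the lexicographic cores. The *lexicographic width* $\mathrm{lw}(\Phi,t)$ is the largest treewidth in $\mathcal G(\Phi,t)$.

The image of a cover supports $h$, so a cover is surjective on elements and on tuples. It is therefore an isomorphism as soon as $|K'|\le|K|$.

**Lemma 5.**

1. *Up to isomorphism there are finitely many lexicographic cores, and they can be computed from $\Phi$ and $t$.*
2. *For every history $h$ of an ordered structure $B$, there are a lexicographic core $(K,h')$ and a homomorphism $K\to B$ that maps $h'$ to $h$ entry by entry.*

*Proof.* (1) A structure that supports a sequence of at most $t$ words, and has no proper substructure that does, is a union of at most $t$ homomorphic images of disjuncts. So minimal pairs and their covers have at most $t\|\Phi\|$ elements, and exhaustive search suffices.

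(2) Take a substructure $K_0$ of $B$ such that $(K_0,h)$ is minimal. The identity is a cover of this pair. Choose a cover $g\colon K\to K_0$, with its element $z'$, for which $|K|$ is largest. Order $K$ so that $g$ is monotone and $z'$ is least in $g^{-1}(z)$. By Lemma 3, $(K,h[z'])$ is a minimal pair.

Any cover $K'\to K$ of this pair composes with $g$ to a cover of $(K_0,h)$. Hence $|K'|\le|K|$, and the cover is an isomorphism. ∎

## 4 Optimization Is Equivalent to Decision

In the next two theorems, $c$ denotes a number computable from $\Phi$ and $t$. The algorithms are uniform in $\Phi$ and $t$. We begin with the upper bound.

**Theorem 6.** *$\mathrm{LexMin}(\Phi,t)$ can be solved in time $c\|B\|\log^{O(1)}\|B\|$ with $O(c\log\|B\|)$ queries to the problems $\mathrm{CSP}(G)$, $G\in\mathcal G(\Phi,t)$. Each query has size at most $c\|B\|$.*

*Proof.* Suppose that $s_1,\dots,s_{r-1}$ are known, where $r\le t$, and let $p$ be a word of length less than $n$. Call $b\in B$ *admissible* if $r=1$ or $s_{r-1}$ precedes $pb$. The admissible elements form an interval. We define a procedure $\mathrm{Next}(p)$.

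Consider each lexicographic core $(K,h')$ whose history consists of $r-1$ solutions and a word of length $|p|+1$. Let $z'$ be its last entry. Send every other entry of $h'$ to the corresponding entry of $(s_1,\dots,s_{r-1},p)$. Discard the core unless this defines a map $U(h')\to B$ that preserves the tuples inside $U(h')$.

The extensions of this map to homomorphisms $K\to B$ are the solutions of an instance of $\mathrm{CSP}(G(K,h'))$. Its relations are obtained from those of $B$ by selection, projection and intersection. We find the least admissible value that $z'$ takes in such an extension. If $z'$ is old, one query suffices. Otherwise we use binary search, restricting $D_{z'}$ to intervals. $\mathrm{Next}(p)$ returns the least value found over all cores, if there is one.

If $\mathrm{Next}(p)$ returns $b$, then $b$ is admissible and $pb$ is extendable. Conversely, suppose that $(s_1,\dots,s_{r-1},pz)$ is a history of $B$. Then $z$ is the least admissible $b$ for which $pb$ is extendable. By Lemma 5 some core yields $z$, so $\mathrm{Next}(p)$ returns $z$.

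We find $s_1$ by starting with the empty word and repeatedly appending the result of Next. If the first call fails, there is no solution.

For $r>1$, we call $\mathrm{Next}(s_{r-1}|_{i-1})$ for $i=n,n-1,\dots,1$ until a call succeeds. If $s_r$ does not exist, all calls fail. Otherwise let $d$ be the first position where $s_r$ differs from $s_{r-1}$. The calls with $i>d$ fail, since no solution lies strictly between $s_{r-1}$ and $s_r$. The call with $i=d$ returns $s_r(d)$. We then complete $s_r$ entry by entry. In total there are at most $2nt$ calls of Next. ∎

Each of the decision problems used above is really needed.

**Theorem 7.** *Let $G\in\mathcal G(\Phi,t)$. An instance of $\mathrm{CSP}(G)$ of size $N$ can be decided in time $cN\log^{O(1)}N$ with at most one query to $\mathrm{LexMin}(\Phi,t)$, of size at most $cN$.*

*Proof.* Let $G=G(K,h)$ for a lexicographic core whose history ends in $z$. We may assume that all $D_v$ are nonempty. Define a structure $H$ on
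$$U\cup\{(v,d): v\in K\setminus U,\ d\in D_v\}$$
as follows. The tuples of $K$ inside $U$ are copied. For any other tuple $\tau$ of $K$, let $e$ be the set of its entries outside $U$. For each $\alpha\in R_e$, we put into the same relation the tuple obtained from $\tau$ by replacing every $v\in e$ with $(v,\alpha(v))$.

The projection $g\colon H\to K$ is a $U$-strict homomorphism. Order $H$ so that $g$ is monotone. We claim that the instance is satisfiable if and only if $H$ has a history $h[z']$ with $z'\in g^{-1}(z)$. This condition can be read off the first $t$ solutions in $H$.

Suppose that $\alpha$ satisfies the instance. The map $v\mapsto(v,\alpha(v))$, extended by the identity on $U$, is a homomorphism $K\to H$. So $H$ supports $h[z']$ for some $z'\in g^{-1}(z)$, and Lemma 3 gives the required history.

Conversely, suppose that $H$ has such a history. Let $K'$ be a substructure of $H$ that is minimal among those supporting it. The restriction of $g$ to $K'$ is a cover of $(K,h)$, hence an isomorphism. Its inverse selects one element $(v,\alpha(v))$ for each $v\in K\setminus U$ and maps every tuple of $K$ to a tuple of $H$. By the definition of $H$, the assignment $\alpha$ satisfies every $R_e$. ∎

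## 5 A Dichotomy Theorem for Polynomial Time

The algorithm of Theorem 6 computes all lexicographic cores. It is therefore not polynomial when $\Phi$ is part of the input. We now show that for $t\le2$ the cores are needed only in the analysis.

Fix $k\ge1$. Let $A$ be a disjunct and $\pi$ a partial map from $A$ to $B$. A *strategy for $\pi$* is a nonempty family $F$ of partial homomorphisms from $A$ to $B$ with three properties.

- Each member extends $\pi$ to at most $k+1$ further elements.
- $F$ is closed under restriction to sets containing $\operatorname{dom}\pi$.
- A member with at most $k$ further elements can be extended within $F$ to any given element of $A$.

The largest strategy, if there is one, is found in time $(\|A\|+\|B\|)^{O(k)}$ by repeatedly deleting members that violate these conditions.

We test a word $q$ of length $i$ against each disjunct as follows.

1. Put $\pi(a_j)=q(j)$ for $j\le i$. Reject if this is not well defined.
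2. Compute the largest strategy $F$ for $\pi$. Reject if there is none.
3. If some element outside $\operatorname{dom}\pi$ takes only one value in $F$, extend $\pi$ by this value and return to step 2. Otherwise accept.

The word $q$ *passes* if some disjunct accepts it. Every extendable word passes. Indeed, the restrictions of a homomorphism extending $\pi$ form a strategy, so this homomorphism also extends the enlarged map in step 3.

A word that is not extendable may also pass. We show that a greedy search never chooses such a word.

Suppose that $q$ passes, with final data $A,\pi,F$. Let $B_q$ be obtained by gluing $A$ to $B$ along $\pi$. That is, the elements of $A\setminus\operatorname{dom}\pi$ are added as *new* elements. Every tuple of $A$ is added, with its entries in $\operatorname{dom}\pi$ replaced by their images. The new elements are ordered after all elements of $B$. Then $q$ is extendable in $B_q$.

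**Lemma 8.** *Suppose that $\mathrm{lw}(\Phi,t)\le k$. Let $h$ be a history of $B_q$ with last word $pz$, and suppose that its old elements lie in $B$.*

1. *If $z\in B$, then $pz$ is extendable in $B$.*
2. *If $z$ is new, then $pb$ is extendable in $B$ for at least two elements $b$.*

*Proof.* By Lemma 5 there are a lexicographic core $(K,h')$ and a homomorphism $g\colon K\to B_q$ mapping $h'$ to $h$. Let $z'$ be the last entry of $h'$. Let $N$ be the set of elements that $g$ maps to new elements. It is disjoint from $U(h')$. So the Gaifman graph on $N$ has a tree decomposition with bags of size at most $k+1$.

For each bag $X$ we choose a member $f_X\in F$ with domain $\operatorname{dom}\pi\cup g(X)$. In case (1), the root and its member are arbitrary. In case (2), let $b$ be any value that $z$ takes in $F$. There are at least two such values. We take a bag containing $z'$ as the root, and choose a member that sends $z$ to $b$. To pass from a bag $X$ to a child $Y$, restrict $f_X$ to $\operatorname{dom}\pi\cup g(X\cap Y)$ and extend it to $g(Y)$.

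Put $g'(v)=f_X(g(v))$ for $v\in X$, and $g'(v)=g(v)$ for $v\notin N$. This is well defined, because the bags containing $v$ are connected.

We check that $g'\colon K\to B$ is a homomorphism. Let $\tau$ be a tuple of $K$. If $g(\tau)$ is a tuple of $B$, then $g'(\tau)=g(\tau)$. Otherwise $g(\tau)$ is the copy of a tuple $\sigma$ of $A$. The entries of $\tau$ in $N$ lie in a common bag $X$, and $g'(\tau)=f_X(\sigma)$ is a tuple of $B$. If there are no such entries, we use $\pi\in F$ in place of $f_X$.

Thus $g'$ maps the last word of $h'$ to a word extendable in $B$. This word is $pz$ in case (1) and $pb$ in case (2). ∎

**Theorem 9.** *Let $t\le2$ and $k\ge1$. Given a formula $\Phi$ with $\mathrm{lw}(\Phi,t)\le k$ and an ordered structure $B$, the first $t$ solutions can be computed in time $(\|\Phi\|+\|B\|)^{O(k)}$.*

*Proof.* To *complete* a word $p$, we repeatedly append the least $b$ such that $pb$ passes. The algorithm obtains $s_1$ by completing the empty word.

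To obtain $s_2$, it finds the largest $d$ such that $s_1|_{d-1}\,b$ passes for some $b>s_1(d)$. It takes the least such $b$ and completes this word. If no initial choice is available, it reports that the solution in question does not exist.

All extendable words pass. It therefore suffices to show that every word $q$ chosen by the algorithm is extendable in $B$. Let $i$ be the length of $q$.

*Case 1: $q$ is chosen in the search for $s_1$.* Let $s$ be the first solution in $B_q$, so that $s|_i\le q$. Let $j$ be the first position where $s|_i$ and $q$ differ, or put $j=i$ if they are equal. Since $s(j)\le q(j)$, all entries of $s|_j$ lie in $B$. By Lemma 8, $s|_j$ is extendable in $B$, so it passes. The greedy choice at position $j$ gives $q(j)\le s(j)$. Hence $j=i$, and $q=s|_i$ is extendable in $B$.

*Case 2: $q$ is chosen in the search for $s_2$.* The first solution in $B_q$ is $s_1$. Indeed, suppose it were smaller. Its prefix up to the first difference from $s_1$ would lie in $B$. By Lemma 8 this prefix would be extendable in $B$, contrary to the minimality of $s_1$.

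Since $q$ is not a prefix of $s_1$, there is a second solution $s$ in $B_q$, and $s|_i\le q$. Let $e$ be the first position where $s$ differs from $s_1$. Then $e\ge d$.

Suppose that $e>d$. Apply Lemma 8 to the history $(s_1,s|_e)$. Whether or not $s(e)$ is new, we obtain an element $b\ne s_1(e)$ such that $s_1|_{e-1}\,b$ is extendable in $B$. The minimality of $s_1$ gives $b>s_1(e)$. This contradicts the choice of $d$.

So $e=d$. Define $j$ as in Case 1. Then $j\ge d$, and $(s_1,s|_j)$ is a history of $B_q$ with all entries in $B$. By Lemma 8, $s|_j$ is extendable in $B$. Since $s(d)>s_1(d)$, the value $s(j)$ was available to the algorithm at position $j$. Hence $q(j)\le s(j)$, and again $q=s|_i$ is extendable in $B$. ∎

**Corollary 10 (Dichotomy Theorem for LexMin).** *Let $t\in\{1,2\}$, and let $\mathcal C$ be a recursively enumerable class of formulae of bounded arity. If $\mathrm{lw}(\Phi,t)$ is bounded on $\mathcal C$, then $\mathrm{LexMin}_t(\mathcal C)$ is polynomial time solvable. Otherwise it is not even fixed-parameter tractable with parameter $\|\Phi\|$, unless $\mathrm{FPT}=\mathrm W[1]$.*

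*Proof.* The first assertion is Theorem 9.

For the second, the union of the sets $\mathcal G(\Phi,t)$, $\Phi\in\mathcal C$, is recursively enumerable by Lemma 5. It has bounded edge size and unbounded treewidth. By selecting members of increasing size and width, we obtain a decidable subclass $\mathcal G$ of unbounded treewidth.

Given $G\in\mathcal G$, we enumerate $\mathcal C$ until we find a lexicographic core with hypergraph $G$. The time this takes is bounded by a computable function of $G$. Theorem 7 then gives a fixed-parameter reduction from $\mathrm{CSP}(\mathcal G)$ to $\mathrm{LexMin}_t(\mathcal C)$, and Proposition 1 applies. ∎

The restriction on $t$ cannot be relaxed.

**Proposition 11.** *For every $t\ge3$ there is a decidable class $\mathcal C$ of formulae over one ternary relation symbol such that $\mathrm{lw}(\Phi,t)<t$ on $\mathcal C$ and $\mathrm{LexMin}_t(\mathcal C)$ is NP-hard.*

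*Proof.* Take all formulae $\Phi(x_1,x_2,x_3)=(x_1=x_2)\vee\Psi$, where $\Psi$ is an existentially closed conjunction of atoms.

In a structure with at least $t$ elements and least element $m$, the first $t$ solutions have the form $(m,m,b)$. No tuples are needed to support them. So a minimal pair either has fewer than $t$ elements or has no tuples. This bounds the width.

Now let $B$ be $\{0,1\}$ with the one-in-three relation. The third solution is $(0,1,0)$ if and only if $\Psi$ holds in $B$. Deciding this is NP-hard [17]. ∎

For a single disjunct and $t=1$, the lexicographic width has a more explicit description. Let $\Phi$ be given by $(A;a_1,\dots,a_n)$. We define quotients $A_0=A,A_1,\dots,A_n$, keeping the names $a_j$ for their images. Put
$$X_i=\{a_j: j<i,\ a_1\cdots a_{j-1}a_i\text{ is extendable in }A_{i-1}\},$$
$$Y_i=\{a_j: j<i,\ a_1\cdots a_{i-1}a_j\text{ is extendable in }A_{i-1}\}.$$
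We shall see that $X_i\cap Y_i$ has at most one element. If it has one, we obtain $A_i$ by identifying $a_i$ with it. Otherwise $A_i=A_{i-1}$.

Let $C_i$ be a minimal substructure of $A_i$ in which $a_1\cdots a_i$ is extendable. This is the usual core of $A_i$, with $a_1,\dots,a_i$ treated as constants.

**Theorem 12.** *Let $\Phi$ have a single disjunct, and let $w=\max_i\mathrm{tw}(C_i-\{a_1,\dots,a_i\})$, where the elements are deleted from the Gaifman graph. Then $w\le\mathrm{lw}(\Phi,1)\le w+1$.*

*Proof.* A homomorphism from $A$ factors through $A_i$ as soon as it respects the identifications made among $a_1,\dots,a_i$. We prove two claims by induction on $i$.

*Claim 1: A homomorphism $f\colon A\to B$ that gives the first solution in an ordered structure $B$ factors through $A_i$.*

Suppose that $f$ factors through $A_{i-1}$, and let $u\in X_i\cap Y_i$. Apply $f$ to the two extendable words that witness this. The minimality of the solution gives $f(u)\le f(a_i)$ and $f(a_i)\le f(u)$. This proves the claim.

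*Claim 2: $A_i$ has an order in which $\{a_1,\dots,a_i\}$ is an initial segment and the first solution begins with $a_1\cdots a_i$.*

Take such an order on $A_{i-1}$, and put $U=\{a_1,\dots,a_{i-1}\}$. For $u\in Y_i$ there is an endomorphism $e_u$ of $A_{i-1}$ that fixes $U$ pointwise and sends $a_i$ to $u$. If $a_1\cdots a_{j-1}a_i$ is extendable, where $j<i$, then so is its image $a_1\cdots a_{j-1}u$. Hence $a_j\le u$. So every element of $X_i$ is at most every element of $Y_i$, and $|X_i\cap Y_i|\le1$.

Suppose that the intersection is empty. Then $a_i\notin U$. Move $a_i$ after all of $X_i$, before all of $Y_i$, and before the other elements outside $U$. Suppose a solution preceded $a_1\cdots a_i$, with its first difference at position $j$. If $j<i$, its $j$-th entry would have to be $a_i$, so that $a_j\in X_i$ and $a_i<a_j$. If $j=i$, its $i$-th entry would be an element of $Y_i$ smaller than $a_i$. Both are impossible.

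Suppose that the intersection is $\{u\}$. Then $u=\min Y_i$. The quotient map and $e_u$ give homomorphisms in both directions between $A_{i-1}$ and $A_i$, and both fix $U$. So the same words over $U$ are extendable in the two structures. It suffices to keep $U$ as an initial segment with its old order. This proves the claim.

By Claim 2, $(C_i,h)$ with $h=(a_1\cdots a_i)$ is a minimal pair. Let $K'\to C_i$ be a cover, with its element $z'$. The word $h[z']$ satisfies the same equalities as $h$. So there is a homomorphism $A_i\to K'$ mapping $h$ to $h[z']$. The image of $C_i$ supports $h[z']$ and is therefore all of $K'$. Hence $|K'|\le|C_i|$, and $(C_i,h)$ is a lexicographic core. This gives $w\le\mathrm{lw}(\Phi,1)$.

Conversely, let $(K,h)$ be a lexicographic core whose history is a word of length $i$. By Claim 1 there is a homomorphism $f\colon C_i\to K$ mapping $a_1\cdots a_i$ to $h$. For each old element $u$, merge $f^{-1}(u)$ into one element named $u$. The resulting structure has a $U$-strict homomorphism to $K$. It supports $h[z']$, where $z'$ is the image of $a_i$. A minimal supporting substructure is a cover, so it is isomorphic to $K$. The Gaifman graph of $G(K,h)$ is therefore isomorphic to a subgraph of $C_i-\{a_1,\dots,a_{i-1}\}$, which has treewidth at most $w+1$. ∎

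**Example 13.** Let $A$ be the grid on $\{0,\dots,m\}\times\{0,\dots,m+1\}$, where $m\ge2$, with a symmetric edge relation and all vertices free. Deciding satisfiability is trivial, since the core of $A$ is an edge. Counting the solutions is hard, since the treewidth is unbounded [10].

First list one colour class and then the other. Each vertex of the first class is identified with $a_1$, as one sees by mapping the grid onto a single edge. During this phase $C_i$ is an edge, and afterwards $A_i$ is a star with centre $a_1$. So $w=0$, and minimization takes polynomial time.

Now begin instead with the corners $(0,0)$, $(m,m+1)$, $(m,0)$, $(0,m+1)$, and continue row by row. The first two corners have odd distance, so $Y_2$ is empty. Every vertex lies on a shortest path between two opposite corners. An endomorphism fixing both corners therefore preserves the distances from them. The four corners have different distances from $a_1$, so $Y_3$ and $Y_4$ are empty. An endomorphism fixing all four corners preserves $x+y$ and $x-y$, so it is the identity. Thus $C_4=A$ and $w\ge m-1$.

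This second class is even OptP-hard under metric reductions. Encode a propositional formula by a computation tableau on the grid, with the assignment in the first row and with trivial corners. If the formula is satisfiable, then the first solution in the structure of Theorem 7 is the least tableau. Its first row is the least satisfying assignment, and computing this is OptP-complete [14].

## 6 Dichotomy Theorems for Parameterized and Quasi-Linear Time

If the dependence on $\Phi$ and $t$ may be arbitrary, we need no restriction on $t$. The restriction on the arity can be removed as well.

**Corollary 14 (Dichotomy Theorem for Parameterized LexMin).** *Let $\mathcal P$ be a recursively enumerable class of pairs $(\Phi,t)$, and let $\mathcal G$ be the union of the sets $\mathcal G(\Phi,t)$.*

1. *Assume $\mathrm{FPT}\ne\mathrm W[1]$, and let the arities be bounded. Then $\mathrm{LexMin}(\mathcal P)$ is fixed-parameter tractable if and only if $\mathcal G$ has bounded treewidth.*
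2. *Assume the Exponential Time Hypothesis. Then, for arbitrary arities, $\mathrm{LexMin}(\mathcal P)$ is fixed-parameter tractable if and only if $\mathcal G$ has bounded submodular width.*

*Proof.* The algorithms follow from Theorem 6 and Proposition 1. Hardness follows from Theorem 7 and Proposition 1, as in Corollary 10. The passage to a decidable subclass also works for submodular width, which is computable as the maximum of finitely many linear programs. ∎

**Corollary 15 (Dichotomy Theorem for Quasi-Linear Time).** *Fix $\Phi$ and $t$. If all hypergraphs in $\mathcal G(\Phi,t)$ are $\alpha$-acyclic, then $\mathrm{LexMin}(\Phi,t)$ is solvable in quasi-linear time. Otherwise it is not, unless the hyperclique hypothesis fails.*

*Proof.* Combine Theorems 6 and 7 with Proposition 2. ∎

One may ask for a similar classification of lexicographic enumeration with polynomial delay. This would require much finer information about decision problems. Consider $(x_1=x_2)\vee\Psi$, where $\Psi$ is a sentence, with $\ell$ further unconstrained free variables. If $|B|\ge2$, the first $|B|^\ell$ solutions are trivial, and the next one reveals whether $\Psi$ holds. The evaluation of $\Psi$ can be interleaved with the output of the trivial solutions. So a class of such formulae can be enumerated in this order with polynomial delay exactly if its sentences can be evaluated in time $|B|^\ell(\|\Phi\|+\|B\|)^{O(1)}$. A classification would have to decide, for example, whether $k$-cliques can be detected in time $n^{0.7k+O(1)}$.

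## References

1. C. Berkholz, H. Vinall-Smeeth. A dichotomy for succinct representations of homomorphisms. ICALP 2023; arXiv:2209.14662.
2. J. Brault-Baron. *De la pertinence de l'énumération: complexité en logiques propositionnelle et du premier ordre.* PhD thesis, Université de Caen, 2013.
3. K. Bringmann, N. Carmeli, S. Mengel. Tight fine-grained bounds for direct access on join queries. PODS 2022.
4. A. Bulatov, V. Dalmau, M. Grohe, D. Marx. Enumerating homomorphisms. *J. Comput. Syst. Sci.* 78, 2012.
5. C. Carbonnel, M. Romero, S. Živný. The complexity of general-valued constraint satisfaction problems seen from the other side. *SIAM J. Comput.* 51, 2022.
6. N. Carmeli, L. Segoufin. Conjunctive queries with self-joins, towards a fine-grained enumeration complexity analysis. PODS 2023.
7. H. Chen. On the complexity of existential positive queries. *ACM Trans. Comput. Log.* 15, 2014.
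8. H. Chen, G. Gottlob, M. Lanzinger, R. Pichler. Semantic width and the fixed-parameter tractability of constraint satisfaction problems. IJCAI 2020.
9. N. Creignou, J.-J. Hébrard. On generating all solutions of generalized satisfiability problems. *RAIRO Inform. Théor. Appl.* 31, 1997.
10. V. Dalmau, P. Jonsson. The complexity of counting homomorphisms seen from the other side. *Theoret. Comput. Sci.* 329, 2004.
11. V. Dalmau, Ph. Kolaitis, M. Vardi. Constraint satisfaction, bounded treewidth, and finite-variable logics. CP 2002.
12. G. Greco, F. Scarcello. Structural tractability of enumerating CSP solutions. *Constraints* 18, 2013.
13. M. Grohe. The complexity of homomorphism and constraint satisfaction problems seen from the other side. *J. ACM* 54, 2007.
14. M. Krentel. The complexity of optimization problems. *J. Comput. Syst. Sci.* 36, 1988.
15. D. Marx. Tractable hypergraph properties for constraint satisfaction and conjunctive queries. *J. ACM* 60, 2013.
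16. S. Reith, H. Vollmer. The complexity of computing optimal assignments of generalized propositional formulae. arXiv:cs/9809116, 1998.
17. T. Schaefer. The complexity of satisfiability problems. STOC 1978.
18. M. Yannakakis. Algorithms for acyclic database schemes. VLDB 1981.
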